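\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem,fullpage,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\gain}{\mathrm{gain}}
\DeclareMathOperator{\tr}{tr}

\title{Below Square-Root Redundancy in Polynomial Time:\\ Gaussian Relative Entropy Coding by Multiscale Ascent}
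\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative entropy coding transmits one sample from a target distribution to a receiver who knows only a reference distribution. When the KL divergence between the two is $K$, a message of $K+O(\ln K)$ nats suffices, but the general encoders that attain this length take exponential time. Efficient methods meet two obstacles: (1) splitting the problem into pieces small enough to search leaves an almost linear redundancy, and (2) the analysis of polarization stops at $\sqrt K$, the scale on which the information density fluctuates. We overcome both for Gaussians with a common covariance. For every $\eta>0$, our scheme produces an \emph{exact} sample from $\gN(\mu,I_d)$ using $K+O((1+K)^{9/19+\eta})$ nats in expectation, where $K=|\mu|^2/2$, in expected time $d\cdot\mathrm{poly}(1+K)$. The construction, \textbf{Multiscale Ascent Coding} (MAC), indexes its codewords by the points of a high-dimensional log-correlated Gaussian field and searches them by trust-region steps. A random matrix estimate shows that the search loses a fraction $n^{-2/3+o(1)}$ of the rate in dimension $n$. A second, smaller search then describes the endpoint of the first without the linear loss caused by rounding. To our knowledge, this is the first polynomial-time scheme for this problem with redundancy $o(\sqrt K)$.
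\end{abstract}

\section{Introduction}

Many learning systems need to communicate a random sample. Examples include the compression of Bayesian neural networks~\citep{havasi}, of variational latents~\citep{flamich20} and of the outputs of private mechanisms~\citep{liu24}, as well as lossy compression with diffusion models~\citep{ho,theis22}. The task is called \emph{relative entropy coding}, or one-shot \emph{channel simulation}. The sender knows a target distribution, both parties know a reference distribution and share randomness, and the receiver must output a sample from the target. The communication cost is well understood: it is the KL divergence $K$ from target to reference, plus $O(\ln K)$~\citep{harsha,li18,flamich26}. The computational cost is the main difficulty~\citep{flamich25}. General encoders examine exponentially many candidates, and no efficient method for all targets exists under standard complexity assumptions~\citep{agustsson}. The basic structured case, which occurs at each step of a diffusion codec, is that of two Gaussians with the same covariance.

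Several lines of work trade message length for speed. Fast samplers exist for one-dimensional problems~\citep{flamich23}, and dithered quantizers simulate scalar noise exactly~\citep{hegazy}. High-dimensional problems are usually cut into small pieces~\citep{havasi,flamich20}. More recently, polar codes have been used to simulate many copies of a channel at once~\citep{sriramu,rowan,pcis}. The \emph{redundancy} of these methods, meaning the expected length in excess of the leading information term, is limited in two ways.
\textbf{(1) The cost of splitting.} Exhaustive search in polynomial time handles $O(\ln K)$ nats, and each separately coded piece pays its own overhead. The total is $K/\mathrm{polylog}(K)$. Greedy sparse regression codes for Gaussian quantization~\citep{venkat} have a loss of the same kind.
\textbf{(2) The fluctuation of the information density.} Redundancy bounds based on polarization count the unpolarized positions. At block length $n$, the best constructions leave about $n^{1/2+\alpha}$ of them for any $\alpha>0$~\citep{gry}, and channel dispersion~\citep{ppv} rules out a smaller exponent. In our problem the corresponding scale is $\sqrt{2K}$, the standard deviation of the log-likelihood ratio. An unbounded encoder does not pay for this fluctuation. As far as we know, it has been open whether a polynomial-time encoder can avoid paying for it.

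We show that it can. Our method, \emph{Multiscale Ascent Coding} (MAC), uses codewords that vary smoothly with a point of $\R^n$. The encoder moves this point by maximizing local quadratic approximations, so that a single eigenvalue computation settles polynomially many nats. The contributions are the following.
\begin{itemize}[leftmargin=*]
\item We simulate $\gN(\mu,I_d)$ exactly, in polynomial time, with redundancy $O((1+K)^{9/19+\eta})$ for every $\eta>0$. The bound is independent of $d$, and $9/19<1/2$ (Theorem~\ref{thm:main}).
\item We construct $e^L$ unit vectors among which a polynomial-time algorithm finds one whose correlation with a Gaussian vector is at least $\sqrt{2(L-L^{9/19+\eta})}$ (Theorem~\ref{thm:code}).
\item We bound the value of a trust-region step to relative accuracy $n^{-2/3+o(1)}$ when the Hessian is a matrix Brownian motion from which adaptively chosen directions are removed (Lemma~\ref{lem:rmt}).
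\item We turn the search into a code with short delay, and use that code to transmit the endpoint of a larger search (Sections~\ref{sec:aux} and~\ref{sec:landing}).
\end{itemize}

Several ingredients come from earlier work. Spin glasses were proposed as codes by \citet{sourlas}. Log-correlated landscapes in high dimension were studied by \citet{fyodorov}, and the algorithmic role of such covariance profiles on trees by \citet{abm}. Climbing a Gaussian field by mutually orthogonal Hessian steps is due to \citet{subag}; see also \citet{ams21}. Those analyses give an arbitrarily small constant relative error, whereas we need a specific polynomial rate. Our final phase resembles algorithmic stochastic localization~\citep{ams22}. We also use random Fourier features~\citep{rahimi} and the method of characteristics for Dyson Brownian motion~\citep{huanglandon,vsw}.

\section{Preliminaries}\label{sec:pre}

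This section defines the coding problem and the quantity that our encoder maximizes. Table~\ref{tab:notation} in Appendix~\ref{app:notation} lists the recurring symbols.

\noindent\textbf{Problem setup.} The encoder is given $\mu\in\R^d$ and sends a word of a prefix-free binary code. From this word and the shared randomness, the decoder must output a vector whose law is exactly $\gN(\mu,I_d)$. Lengths are measured in nats, one bit being $\ln2$ nats. The benchmark is
\[
K=\mathrm{KL}\big(\gN(\mu,I_d)\,\|\,\gN(0,I_d)\big)=|\mu|^2/2,
\]
which the decoder does not know. An affine change of variables covers any two Gaussians with a common nonsingular covariance.

\noindent\textbf{Codebooks and surplus.} Let the \emph{source} $\mathbf g$ be a standard Gaussian vector. A \emph{codebook of rate $L$} is a random list of at most $e^L$ vectors that is independent of $\mathbf g$. The \emph{surplus} of a codeword $\mathbf c$ is
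\[
\Xi(\mathbf c)=\ip{\mathbf g}{\mathbf c}-|\mathbf c|^2/2-L .
\]
Since $\E\sum_{\mathbf c}e^{\Xi(\mathbf c)}\le1$, Markov's inequality gives
\begin{equation}\label{eq:upper}
\Pr\big[\max\nolimits_{\mathbf c}\Xi(\mathbf c)>x\big]\le e^{-x}.
\end{equation}
For $R<L$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\Xi(\mathbf c)\ge-R\quad\Longrightarrow\quad \ip{\mathbf g}{\mathbf c}/|\mathbf c|\ge\sqrt{2(L-R)} .
\end{equation}
Most of the paper is about finding a codeword with surplus $-L^{9/19+o(1)}$. Exact simulation then costs only logarithmically more.

\noindent\textbf{Asymptotic conventions.} Throughout, $L$ is large and
\[
N=\lceil L^{15/19}\rceil,\qquad \Lambda=\lceil\ln^2N\rceil,\qquad \Gamma=e^{\Lambda}.
\]
A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$; for example, $\Gamma^{-1/2}$ is negligible. An event has \emph{overwhelming probability} if its complement has negligible probability. We write $X\prec Y$ or $X=\Op(Y)$ if, for every $\eta>0$, $|X|\le N^\eta Y$ with overwhelming probability (for all large $N$, if $X$ is deterministic). These bounds are uniform over step indices. A \emph{GOE matrix} is symmetric, with independent $\gN(0,1)$ entries above the diagonal and $\gN(0,2)$ entries on it.

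\section{Multiscale Ascent Coding}

The construction has three parts: (i) an ascent that loses about $n^{1/3}$ nats for every $n$ nats it processes, (ii) an auxiliary ascent that serves a sequence of adaptive requests, and (iii) a landing phase in which those requests steer the decoder to the endpoint of a larger ascent. We first describe the features on which all three are built.

\subsection{Multiscale Random Features}

Fix a dimension $n\in[\sqrt N,N]$. A \emph{schedule} is a sequence of positive numbers $r_0>\dots>r_T$ with $T\le N$ and $N^{-10}\le1-r_{k+1}/r_k\le1/2$. Write $\Delta_k=r_k-r_{k+1}$. The schedule is \emph{geometric} if its ratios are equal, $\ln(r_0/r_T)\ge1$ and $T=\lceil n^{1/3}\ln(r_0/r_T)\rceil$.

For complex functions of $(p,\omega)\in(0,\infty)\times\R^n$, let
\[
\ip{f}{f'}=\int_0^\infty\E_{\omega\sim\gN(0,I_n)}\big[\operatorname{Re}f(p,\omega)\overline{f'(p,\omega)}\big]\frac{\mathrm dp}{p}
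\]
whenever the integral converges absolutely, and let $\|f\|^2=\ip ff$. The feature of a point $x\in\R^n$ at resolution $r$ is the function $\psi(x,r)=\exp(\mathrm i\sqrt p\,\ip\omega x-pr/2)$. It satisfies
\begin{equation}\label{eq:kernel}
\E_\omega\big[\psi(x,r)\overline{\psi(y,r')}\big]=\exp\big(-p(|x-y|^2+r+r')/2\big).
\end{equation}

To obtain finite vectors, call $\{e^{j-1}\le p<e^j\}$ \emph{band $j$}. Each band has measure one. For every band that meets $[1/(\Gamma r_0),\Lambda/r_T]$, draw $M$ independent points $(p,\omega)$ from it, where $M=N^{C_0}$ for a large absolute constant $C_0$. Let $S_jf\in\R^{2M}$ list the real and imaginary parts of $f/\sqrt M$ at the points of band $j$, and let $Sf$ concatenate these blocks. Note that $S_j\psi(x,0)$ is always a unit vector.

\subsection{Trust-Region Ascent}

Let $g$ be a standard Gaussian vector of the same dimension as $Sf$. The ascent looks for a point $x$ at which $\ip g{S\psi(x,r_T)}$ is large. It starts at $m_0=0$ and takes steps $\delta_k=m_{k+1}-m_k$ with $|\delta_k|^2=\Delta_k$. At step $k$ it inspects the directions in $V_k$ and moves within $W_k$, where
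\[
V_k=\{\delta_i:i<k,\ r_i\le\Gamma r_k\}^\perp,\qquad W_k=\{\delta_i:i<k,\ r_i\le\Gamma^2r_k\}^\perp .
\]
Both spaces have codimension $o(n)$ for the schedules used below.

Let $\sD_k[\cdot]$ and $\sQ_k[\cdot,\cdot]$ be the first and second derivatives at $x=0$ of $\chi_k(x)=\psi(m_k+x,r_k-|x|^2)$. Explicitly,
\begin{equation}\label{eq:DQ}
\sD_k[x]=\mathrm i\sqrt p\,\ip\omega x\,\psi(m_k,r_k),\qquad
\sQ_k[x,x']=p\big(\ip x{x'}-\ip\omega x\ip\omega{x'}\big)\psi(m_k,r_k).
\end{equation}
For $k\ge1$, the parts of these derivatives that the previous step does not predict are
\[
\sd_k[x]=\sD_k[x]-\sD_{k-1}[x]-\sQ_{k-1}[\delta_{k-1},x],\qquad \sq_k=\sQ_k-\sQ_{k-1}.
\]
Their variances will turn out to be
\[
\alpha_k=\frac1{r_k}-\frac1{r_{k-1}}-\frac{\Delta_{k-1}}{r_{k-1}^2}=\frac{(1-r_k/r_{k-1})^2}{r_k},\qquad \beta_k=\frac1{r_k^2}-\frac1{r_{k-1}^2}.
\]
For $k=0$ put $\sd_0=0$, $\sq_0=\sQ_0$, $\alpha_0=0$ and $\beta_0=r_0^{-2}$. Choose an orthonormal basis $(x_i)$ of $V_k$ as a function of the previous steps. The \emph{probes} of step $k$ are
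\[
\alpha_k^{-1/2}\sd_k[x_i]\quad(k\ge1),\qquad \beta_k^{-1/2}\sq_k[x_i,x_{i'}]\quad(i<i'),\qquad (2\beta_k)^{-1/2}\sq_k[x_i,x_i].
\]

Alg.~\ref{alg:ascent} reads $g$ along the probes and maximizes the resulting quadratic function. A step may be given a \emph{tilt} $t_k\in\R^n$ and a \emph{forbidden direction} $e_k\in\R^n$. Both are zero unless we say otherwise.

\begin{algorithm}[t]
\caption{\sc Trust-Region Ascent}\label{alg:ascent}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a schedule, sampled features $S$ and a Gaussian vector $g$. Set $m_0=0$ and $F_{-1}=0$.
\FOR{$k=0$ {\bfseries to} $T-1$}
\STATE For each probe $f$ of step $k$ in turn, form $Sf$ and erase the bands with $e^{j-1}>\Lambda/r_k$. Orthonormalize the result against all earlier such vectors to get $\hat f$, and read $\xi_f=\ip g{\hat f}$. (If the residual vanishes, use any new orthonormal vector supported on the lowest band.)
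\STATE Extend $(x_i)$ to an orthonormal basis of $\R^n$. In this basis, form a vector $b_k$ and a symmetric matrix $A_k$ whose entries, for the three kinds of probe, are $\sqrt{\alpha_k}\,\xi_f$, $\sqrt{\beta_k}\,\xi_f$ and $\sqrt{2\beta_k}\,\xi_f$. Fill the remaining entries with private Gaussians of the same variances.
\STATE Set $F_k(x)=F_{k-1}(x)+\ip{b_k}{x-m_k}+\frac12\ip{x-m_k}{A_k(x-m_k)}$.
\STATE Let $\delta_k$ maximize $F_k(m_k+\delta)+\ip{t_k}\delta$ over $\delta\in W_k\cap e_k^\perp$ with $|\delta|^2=\Delta_k$. Set $m_{k+1}=m_k+\delta_k$.
\ENDFOR
\STATE {\bfseries return} $m_T$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that the quadratic function accounts for the expected correlation with $g$. It also covers the centered feature
\[
\bar\psi(x)=\psi(x,r_T)-\psi(0,r_0)-\sD_0[x],
\]
which omits the two components that the ascent never uses. The proof is in Appendix~\ref{app:read}.

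\begin{lemma}\label{lem:read}
Suppose that each tilt and forbidden direction is a function of the values $\xi_f$ read so far and of randomness independent of $(S,g)$. Given the past, $b_k\sim\gN(0,\alpha_kI_n)$ and $A_k$ is an independent GOE matrix multiplied by $\sqrt{\beta_k}$. The whole path is independent of $S$. Moreover, let $\sigma$ be any point determined by the same data, with $|\sigma-m_T|\le N^{-3}\sqrt{r_T}$. Then, for both $c=\psi(\sigma,r_T)$ and $c=\bar\psi(\sigma)$,
\[
\sqrt n\,\E\ip g{Sc}=\sqrt n\,\E F_{T-1}(m_T)+o(1).
\]
\end{lemma}

Define the gain of step $k$ by
\[
\gain_k=\sqrt n\,\big(F_k(m_{k+1})-F_k(m_k)+\ip{t_k}{\delta_k}\big).
\]
Since $F_k(m_k)=F_{k-1}(m_k)$, the gains telescope:
\begin{equation}\label{eq:telescope}
\sqrt n\,F_{T-1}(m_T)=\sum_{k<T}\big(\gain_k-\sqrt n\ip{t_k}{\delta_k}\big).
\end{equation}

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:read}, the following hold.
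\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that, given the past and $(e_k,b_k,A_k)$, the projection of $t_k$ on $W_k\cap e_k^\perp$ is a centered isotropic Gaussian with deterministic variance $\varsigma\ge0$. Let $\theta=(\alpha_k+\varsigma)r_k^2/\Delta_k\le n^{20}$, and let $w\in[n^{-1/3},n^{-1/5}]$ satisfy
\begin{equation}\label{eq:removal}
\sum_{i<k:\ r_i\le\Gamma^2r_k}\frac1{\max\{1-r_k^2/r_i^2,\,w\}}\prec nw^2 .
\end{equation}
Then
\[
\E\,\gain_k\ge\frac{n\Delta_k}{r_k}\sqrt{1+\theta}\,\Big(1-\Op\big(w^2+\sqrt{\min\{\theta,1\}/n}\big)\Big).
\]
\item For a geometric schedule without tilts or forbidden directions,
\[
\sum_{k<T}\E\,\gain_k\ge\big(n-\Op(n^{1/3})\big)\ln(r_0/r_T).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:step}. To interpret part (b), note that $\sqrt n\,S\bar\psi(m_T)$ has squared norm about $n\ln(r_0/r_T)$, and that naming $m_T$ at resolution $r_T$ takes about $\frac n2\ln(r_0/r_T)$ nats. The leading terms of the surplus therefore cancel. However, rounding $m_T$ finely enough wastes $n^{1+o(1)}$ nats. A single ascent of rate $L$ thus loses about $Ln^{-2/3}+n$, which is at best $L^{3/5}$. The rest of the construction reduces the second term from $n$ to $n^{3/5}$.

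\subsection{An Auxiliary Ascent with Short Delay}\label{sec:aux}

The ascent first reads band $j$ when $r_k$ is about $e^{-j}$, and the features of that band hardly change once $r_k\le e^{-j}/\Gamma$. Each band can therefore serve a different request, chosen shortly before the band is needed. Set
\[
P=2\Lambda,\qquad T_2=\lceil16N^{2/5}\ln N\rceil,\qquad \varepsilon=\frac{16\ln N}{T_2},\qquad J=PT_2,\qquad N_2=\lceil20N\varepsilon\rceil .
\]
Thus $\varepsilon\asymp N^{-2/5}$, $N_2\asymp N^{3/5}$ and $J\prec N^{2/5}$. Let $G_1,\dots,G_J$ be independent standard Gaussian matrices of size $(N+1)\times2M$.

The \emph{auxiliary ascent} is Alg.~\ref{alg:ascent} in dimension $N_2$, with the geometric schedule from $r_0=1$ to $r_T=e^{-J}/\Gamma$. For $1\le j\le J$, \emph{request $j$} is a unit vector $\hat u_j\in\R^{N+1}$, and the block of $g$ in band $j$ is $g_j=G_j^\top\hat u_j$. The blocks of the other bands, of which there are at most $3\Lambda$, are private standard Gaussians. At the first index $k$ with $r_k\le e^{-j}/\Gamma$, and before the readings of that step, the ascent delivers the \emph{reply}
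\[
(Y_j,Y_j^0)=G_jS_j\psi(m_k,0)\in\R^N\times\R .
\]
At the end, $m_T$ is rounded to a point $\sigma_{\mathrm a}$ of the grid of mesh $\sqrt{r_T}/\Gamma$ in $[-N,N]^{N_2}$. The logarithm of the number of grid points is
\begin{equation}\label{eq:L2}
L_2=N_2J/2+O(\Lambda N_2).
\end{equation}
From $\sigma_{\mathrm a}$, the decoder computes the unit vectors $\phi_j=S_j\psi(\sigma_{\mathrm a},0)$.

\begin{lemma}\label{lem:aux}
Suppose that $\hat u_j$ is a function of replies $1,\dots,j-P$ and of independent randomness. Then $\hat u_j$ is available before band $j$ is first read, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The process has the same law as the following one. First draw all blocks $g_j$ as independent standard Gaussians and run the whole auxiliary ascent. This determines numbers $h_1,\dots,h_J$. Then answer the requests in order by $(Y_j,Y_j^0)=h_j\hat u_j+\zeta_j$, where $\zeta_j$ is a fresh standard Gaussian vector in $\hat u_j^\perp$.
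\item There are a deterministic $R_2\prec N^{3/5}$ and an event $\gH$, determined by the first stage in (a) and of probability at least $1/2$, on which
\[
\sum_{j=1}^J\Big(\sqrt{N_2}\,h_j-\frac{N_2}2\Big)\ge L_2-R_2\qquad\text{and}\qquad\sum_{j=1}^J\big(h_j-\sqrt{N_2}\big)^2\le R_2 .
\]
\item With overwhelming probability, $|G_j\phi_j-(Y_j,Y_j^0)|$ is negligible for every $j$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:aux}.

\subsection{Landing}\label{sec:landing}

We run $P$ \emph{main ascents} in dimension $N$, with independent features $S^{(i)}$ and Gaussian vectors $g^{(i)}$. They take turns making requests, so each has received its last reply before it makes a new request. Put
\[
s_*=N^8,\qquad v_*=s_*(1+s_*),\qquad B=\Big\lfloor\exp\Big(\frac{L-L_2-2J\ln N}{PN}\Big)\Big\rfloor .
\]
Since $L_2\prec N$ and $L\asymp N^{19/15}$, the number $1/B$ is negligible. The main schedule begins as the geometric schedule from $r_0=v_*B^2$ to $r_{T_1}=1+s_*$. It continues with $T_2$ \emph{landing steps}. For $T_1\le k\le T=T_1+T_2$, let
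\[
s_k=s_*e^{-(k-T_1)\varepsilon},\qquad r_k=1+s_k,\qquad v_k=s_kr_k,
\]
and for $k<T$ let $\kappa_k=1-v_{k+1}/v_k$. Then $s_T=N^{-8}$, $\varepsilon/2\le\kappa_k\le2\varepsilon$ and $T\prec N^{3/5}$.

During landing, the replies drive a walk $y_k$ that has variance about $v_k$ left to spend. The requests pull the walk toward the ascent, with the drift of a Brownian bridge. The tilts make the ascent follow the noise of the walk. The identity $1/s_k=1/r_k+1/v_k$ is what makes the resulting gains and costs cancel.

At the start of landing, $m_{T_1}$ is too large for the walk to reach. We therefore send its middle digits directly. Let $a=\sqrt{v_*}/N^2$ and $a'=(1+2/N)a$. Write
\begin{equation}\label{eq:digits}
m_{T_1}=aB\cdot\mathrm{top}+a\cdot\mathrm{mid}+\mathrm{low},\qquad z=a'\cdot\mathrm{top}+\mathrm{low},
\end{equation}
where $\mathrm{top}\in\mathbb Z^N$, $\mathrm{mid}\in\{0,\dots,B-1\}^N$ and $\mathrm{low}\in[0,a)^N$. The walk aims at the shortened vector $z$. The decoder reinserts the digits with the coordinatewise map
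\begin{equation}\label{eq:ins}
\mathrm{Ins}(y)=y+(aB-a')\big\lfloor(y+a/N)/a'\big\rfloor+a\cdot\mathrm{mid}.
\end{equation}

\begin{algorithm}[t]
\caption{\sc Encoding by Multiscale Ascent}\label{alg:mac}
\begin{algorithmic}[1]
\STATE For each main ascent, run steps $0,\dots,T_1-1$, compute $\mathrm{mid}$ and $z$ by Eq.~\eqref{eq:digits}, and set $y_{T_1}=0$.
\FOR{$k=T_1,\dots,T-1$ and, for each $k$, the main ascents $i=1,\dots,P$}
\STATE Set $j=(k-T_1)P+i$. Compute the gap $e_k=z+(m_k-m_{T_1})-y_k$ of ascent $i$.
\STATE Let $u_j$ be $\sqrt{N\kappa_k/v_k}\;e_k$, projected on the ball of radius $\sqrt{N_2}$. Let $\rho_j=\sqrt{N_2-|u_j|^2}$.
\STATE Submit $\hat u_j=(u_j,\rho_j)/\sqrt{N_2}$ to the auxiliary ascent and wait for $(Y_j,Y_j^0)$. (The other ascents proceed meanwhile.)
\STATE Run step $k$ of ascent $i$ with tilt $t_k=\sqrt{\kappa_k/v_k}\;Y_j$ and forbidden direction $e_k$.
\STATE Set $y_{k+1}=y_k+\sqrt{\kappa_kv_k/N}\;Y_j$.
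\ENDFOR
\STATE {\bfseries return} the $P$ vectors $\mathrm{mid}$, the point $\sigma_{\mathrm a}$, and the numbers $\tilde\rho_j=\lfloor N\rho_j\rfloor/N$.
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg:mac} is the encoder. It has at most $B^{PN}e^{L_2}N^{2J}\le e^L$ possible messages. The padding $\rho_j$ gives all requests the same weight, and the correlation that it buys is kept as part of the codeword.

Given a message, the decoder recomputes each $y_T$ with the first $N$ coordinates of $G_j\phi_j$ in place of $Y_j$. It applies Eq.~\eqref{eq:ins} to obtain points $\sigma^{(1)},\dots,\sigma^{(P)}$. The codeword and the source are
\begin{align*}
\mathbf c&=\big(\sqrt N\,S^{(1)}\bar\psi(\sigma^{(1)}),\dots,\sqrt N\,S^{(P)}\bar\psi(\sigma^{(P)}),\ \tilde\rho_1\phi_1,\dots,\tilde\rho_J\phi_J\big),\\
\mathbf g&=\big(g^{(1)},\dots,g^{(P)},\ \text{the last rows of }G_1,\dots,G_J\big).
\end{align*}
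The map from messages to codewords uses only the sampled features and the first $N$ rows of the matrices $G_j$. It is therefore independent of $\mathbf g$, and defines a codebook of rate $L$.

\begin{lemma}\label{lem:landing}
There is an event $\gG$ of overwhelming probability such that the codeword selected by Alg.~\ref{alg:mac} satisfies
\[
\E\big[\Xi(\mathbf c)\mathbf 1_{\gG}\mid\gH\big]\ge-\Op\big(LN^{-2/3}+N^{3/5}\big).
\]
\end{lemma}
The proof is in Appendix~\ref{app:landing}. Our choice of $N$ makes both terms of order $L^{9/19}$.

\section{Theoretical Results}

We now state the computational model and the guarantees, and then compare them with earlier schemes.

\noindent\textbf{Model Assumptions.} Exact simulation of a continuous distribution requires a model with real numbers. We use the following one.
\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{a1} The parties share indexed sequences of independent standard Gaussian and uniform variables. The encoder also has private ones.
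\item\label{a2} Arithmetic, comparison, rounding and elementary functions of real numbers have unit cost.
\end{enumerate}
All scales in our algorithm lie between $e^{-O(L)}$ and $e^{O(L)}$, so it does not exploit rounding of very long numbers. Each step of Alg.~\ref{alg:ascent} maximizes a quadratic function on a sphere. This is the classical trust-region subproblem~\citep{more}, which can be solved to additive error $N^{-10}$ in polynomial time. The analysis uses only the feasibility and the value of each step, so these errors contribute $o(1)$ and we ignore them.

The following two theorems are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:code}
Assume \ref{a1}--\ref{a2} and fix $\eta\in(0,1/2)$. For all sufficiently large $L$, the codebook of Section~\ref{sec:landing} has rate $L$ and dimension $\mathrm{poly}(L)$, and its encoder and decoder run in expected time $\mathrm{poly}(L)$. With probability at least $1/3$, the selected codeword is nonzero and
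\[
\ip{\mathbf g}{\mathbf c}/|\mathbf c|\ge\sqrt{2\big(L-L^{9/19+\eta}\big)} .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Assume \ref{a1}--\ref{a2}. For every $\eta\in(0,1/2)$ there are a constant $C_\eta$ and a prefix-free coding scheme such that, for every $d$ and $\mu\in\R^d$, with $K=|\mu|^2/2$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the decoder's output has law exactly $\gN(\mu,I_d)$;
\item the expected message length is at most $K+C_\eta(1+K)^{9/19+\eta}$ nats;
\item encoding and decoding take expected time $d\cdot\mathrm{poly}(1+K)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Approaches to relative entropy coding. The polar scheme treats $n$ copies of a symmetric binary-output channel. The other rows refer to a Gaussian target in $\R^d$ at divergence $K$. The second row assumes pieces of $\Theta(\ln K)$ nats, each coded with logarithmic overhead.}\label{tab:comp}
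\begin{tabular}{llll}
\toprule
Results & Method & Time & Redundancy\\
\midrule
\citet{harsha,li18} & Random codebook & exponential & $O(\ln K)$\\
\citet{havasi,flamich20} & Splitting & polynomial & $O(K\ln\ln K/\ln K)$\\
\citet{hegazy} & Scalar dithering & polynomial & $O(d)$\\
\citet{sriramu} & Polar code & polynomial & $o(n)$\\
This paper & MAC & polynomial & $O(K^{9/19+\eta})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comp} compares Theorem~\ref{thm:main} with earlier guarantees. The leading term $K$ cannot be lowered in a dimension-free bound. Indeed, if $\mu$ is uniform on the sphere of radius $\sqrt{2K}$, the expected length is at least the mutual information between $\mu$ and the output, and this tends to $K$ as $d\to\infty$.

Theorem~\ref{thm:main} also applies step by step to Gaussian chains. These include the diffusion codecs of \citet{ho} and \citet{theis22} when the two chains use the same variances.

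\begin{corollary}
Consider two laws of a sequence of $m$ vectors in $\R^d$, at KL divergence $K$. Suppose that, given any history, their next-step laws are Gaussian with a common nonsingular covariance. If the encoder can evaluate the parameters of both laws and the decoder those of the second, then an exact sample from the first can be sent with expected length at most $K+C_\eta\,m(1+K/m)^{9/19+\eta}$. Each step takes expected time polynomial in $d$ and in its conditional divergence.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} at each step with fresh shared randomness. By the chain rule, the expected conditional divergences sum to $K$. Jensen's inequality bounds the total redundancy.
\end{proof}

\section{Conclusion and Limitation}

We have shown that a polynomial-time encoder need not pay for the fluctuations of the information density. For Gaussians with a common covariance, exact relative entropy coding is possible with redundancy $K^{9/19+\eta}$. The improvement has two sources: a trust-region search that is accurate at the scale of the spectral edge, and a second search that transmits the endpoint of the first.

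The result does not reach the $O(\ln K)$ redundancy of unbounded encoders, and we have no reason to believe that $9/19$ is optimal. It uses the equality of the covariances, so it does not give redundancy $o(\sqrt d)$ over the mutual information of a Gaussian channel at a fixed positive signal-to-noise ratio. Finally, the running time is a polynomial of high degree in the real-number model, and the scheme is not practical in its present form.

{\small
\begin{thebibliography}{99}
\bibitem[Addario-Berry and Maillard(2020)]{abm} Addario-Berry, L. and Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}.
\bibitem[Agustsson and Theis(2020)]{agustsson} Agustsson, E. and Theis, L. (2020). Universally quantized neural compression. \emph{NeurIPS}.
\bibitem[arXiv:2612.18863(2026)]{pcis} arXiv:2612.18863 (2026). Polar-coded importance sampling for scalable approximate channel simulation.
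\bibitem[El~Alaoui et~al.(2021)]{ams21} El Alaoui, A., Montanari, A., and Sellke, M. (2021). Optimization of mean-field spin glasses. \emph{Annals of Probability}.
\bibitem[El~Alaoui et~al.(2022)]{ams22} El Alaoui, A., Montanari, A., and Sellke, M. (2022). Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}.
\bibitem[Erd\H{o}s et~al.(2012)]{eyy} Erd\H{o}s, L., Yau, H.-T., and Yin, J. (2012). Rigidity of eigenvalues of generalized Wigner matrices. \emph{Advances in Mathematics}.
\bibitem[Flamich(2023)]{flamich23} Flamich, G. (2023). Greedy Poisson rejection sampling. \emph{NeurIPS}.
\bibitem[Flamich(2025)]{flamich25} Flamich, G. (2025). Data compression with relative entropy coding. arXiv:2506.16309.
\bibitem[Flamich et~al.(2020)]{flamich20} Flamich, G., Havasi, M., and Hern\'andez-Lobato, J.~M. (2020). Compressing images by encoding their latent representations with relative entropy coding. \emph{NeurIPS}.
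\bibitem[Flamich et~al.(2026)]{flamich26} Flamich, G., Hill, S., Alajaji, F., and Linder, T. (2026). Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279.
\bibitem[Fyodorov and Bouchaud(2008)]{fyodorov} Fyodorov, Y.~V. and Bouchaud, J.-P. (2008). Statistical mechanics of a single particle in a multiscale random potential: Parisi landscapes in finite-dimensional Euclidean spaces. \emph{Journal of Physics A}.
\bibitem[Guruswami et~al.(2020)]{gry} Guruswami, V., Riazanov, A., and Ye, M. (2020). Ar{\i}kan meets Shannon: polar codes with near-optimal convergence to channel capacity. \emph{STOC}.
\bibitem[Harsha et~al.(2010)]{harsha} Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}.
\bibitem[Havasi et~al.(2019)]{havasi} Havasi, M., Peharz, R., and Hern\'andez-Lobato, J.~M. (2019). Minimal random code learning: getting bits back from compressed model parameters. \emph{ICLR}.
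\bibitem[Hegazy and Li(2022)]{hegazy} Hegazy, M. and Li, C.~T. (2022). Randomized quantization with exact error distribution. \emph{IEEE Information Theory Workshop}.
\bibitem[Ho et~al.(2020)]{ho} Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. \emph{NeurIPS}.
\bibitem[Huang and Landon(2019)]{huanglandon} Huang, J. and Landon, B. (2019). Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probability Theory and Related Fields}.
\bibitem[Li and El~Gamal(2018)]{li18} Li, C.~T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}.
\bibitem[Liu et~al.(2024)]{liu24} Liu, Y., Chen, W.-N., \"Ozg\"ur, A., and Li, C.~T. (2024). Universal exact compression of differentially private mechanisms. \emph{NeurIPS}.
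\bibitem[Mor\'e and Sorensen(1983)]{more} Mor\'e, J.~J. and Sorensen, D.~C. (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}.
\bibitem[Polyanskiy et~al.(2010)]{ppv} Polyanskiy, Y., Poor, H.~V., and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}.
\bibitem[Rahimi and Recht(2007)]{rahimi} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NeurIPS}.
\bibitem[Rowan et~al.(2026)]{rowan} Rowan, J., Phan, B., and Khisti, A.~J. (2026). Scalable discrete-to-continuous channel simulation for compression and privacy. arXiv:2609.12067.
\bibitem[Sourlas(1989)]{sourlas} Sourlas, N. (1989). Spin-glass models as error-correcting codes. \emph{Nature}.
\bibitem[Sriramu et~al.(2024)]{sriramu} Sriramu, S.~M., Barsz, R., Polito, E., and Wagner, A.~B. (2024). Fast channel simulation via error-correcting codes. \emph{NeurIPS}.
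\bibitem[Subag(2021)]{subag} Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. \emph{Communications on Pure and Applied Mathematics}.
\bibitem[Theis et~al.(2022)]{theis22} Theis, L., Salimans, T., Hoffman, M.~D., and Mentzer, F. (2022). Lossy compression with Gaussian diffusion. arXiv:2206.08889.
\bibitem[Venkataramanan et~al.(2014)]{venkat} Venkataramanan, R., Sarkar, T., and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Transactions on Information Theory}.
\bibitem[von Soosten and Warzel(2019)]{vsw} von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability}.
\end{thebibliography}}

\newpage
\appendix

\section{Notation Summary}\label{app:notation}

\begin{table}[H]
\centering\small
\caption{Recurring symbols.}\label{tab:notation}
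\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$K$, $L$, $\Xi$ & KL divergence, rate of the codebook, surplus of a codeword\\
$n$, $N$, $N_2$ & Dimension of a generic ascent, of a main ascent, of the auxiliary ascent\\
$\Lambda$, $\Gamma$ & $\lceil\ln^2N\rceil$ and $e^\Lambda$\\
$\psi$, $\bar\psi$, $S$, $M$ & Feature, centered feature, sampling map, number of samples per band\\
$r_k$, $m_k$, $\delta_k$, $\Delta_k$ & Resolution, position, step, squared step length\\
$V_k$, $W_k$ & Directions inspected and directions allowed at step $k$\\
$b_k$, $A_k$, $\alpha_k$, $\beta_k$ & New gradient and Hessian terms, and their variances\\
$P$, $J$, $\varepsilon$ & Number of main ascents, number of requests, landing step size\\
$\hat u_j$, $(Y_j,Y_j^0)$, $h_j$ & Request, reply, and their inner product\\
$y_k$, $e_k$, $v_k$, $\kappa_k$ & Landing walk, its gap, its remaining variance, fraction spent at step $k$\\
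\bottomrule
\end{tabular}
\end{table}

\section{Technical Lemmas}

In this appendix $\sqrt N\le n\le N$, so $\prec$ has the same meaning in terms of $n$ as in terms of $N$. Eigenvalues are listed in decreasing order. Let $\varrho_{\mathrm{sc}}$ be the semicircle law on $[-2,2]$, and define $\lambda_j^*$ by $\varrho_{\mathrm{sc}}([\lambda_j^*,2])=j/n$. We use the following consequence of eigenvalue rigidity.

\begin{lemma}[\citealp{eyy}]\label{lem:rigidity}
If $\sqrt n\,X$ is an $n\times n$ GOE matrix, then $\max_j|\lambda_j(X)-\lambda_j^*|\prec n^{-2/3}$.
\end{lemma}

\begin{lemma}[Trust-region value after adaptive removals]\label{lem:rmt}
Let $X(\tau)$, $0\le\tau\le1$, be a symmetric matrix Brownian motion with respect to some filtration, with $\sqrt n\,X(1)$ a GOE matrix. Let $\tau_i\in(0,1]$ be finitely many deterministic times, and let $y_i\in\R^n$ be measurable at time $\tau_i$. Put $W=\{y_i\}_i^\perp$. Suppose that $w\in[n^{-1/3},n^{-1/5}]$ satisfies
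\[
\sum_i\frac1{\max\{1-\tau_i,w\}}\prec nw^2 .
\]
Let $b\in\R^n$ be measurable at time $1$. Given all of this, let $\zeta$ be a standard Gaussian vector in $W$. Then, for $0\le\theta\le n^{20}$ and $\vartheta=\min\{\theta,1\}$,
\[
\E\max_{x\in W,\ |x|=1}\Big[\ip{b+\sqrt{\theta/n}\,\zeta}{x}+\tfrac12\ip x{X(1)x}\Big]\ge\sqrt{1+\theta}\,\Big(1-\Op\big(w^2+\sqrt{\vartheta/n}\big)\Big).
\]
\end{lemma}

\begin{proof}
The maximum is a convex and even function of the linear coefficient. Since $\zeta$ is symmetric, replacing $b$ by $-b$ leaves the expectation unchanged. By convexity, replacing $b$ by $0$ can only decrease it. So assume $b=0$. Fix a small $\eta>0$ and put $w_1=n^\eta w$.

\paragraph{Step 1: bounds along a characteristic.}
Let $A(\tau)$ be the compression of $X(\tau)$ to $\{y_i:\tau_i\le\tau\}^\perp$. Apply Lemma~\ref{lem:rigidity} on a time grid of mesh $n^{-10}$, and use the continuity of Brownian paths between grid points. By Cauchy interlacing, with overwhelming probability,
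\begin{equation}\label{eq:dom}
\lambda_j(A(\tau))\le\lambda_j(X(\tau))\le\sqrt\tau\,\lambda_j^*+n^{\eta/2-2/3}\qquad\text{for all $j$ and $\tau$.}
\end{equation}
We stop all processes at the first time the second inequality fails.

Fix $\gamma\in(0,1-w_1]$ and define
\[
z(\tau)=\frac1\gamma+\tau\gamma,\qquad \nu(\tau)=1-\tau\gamma^2,\qquad R=(z(\tau)-A(\tau))^{-1},\qquad H_q=\frac1n\tr R^q .
\]
Then $\nu\ge\max\{1-\tau,1-\gamma\}$ and $z-2\sqrt\tau=(1-\sqrt\tau\gamma)^2/\gamma\ge\nu^2/(4\gamma)$. The last term of Eq.~\eqref{eq:dom} is at most $4n^{-3\eta/2}$ times this distance. The semicircle law satisfies $\int(z-\sqrt\tau\lambda)^{-1}\mathrm d\varrho_{\mathrm{sc}}=\gamma$. Differentiating in $\gamma$ gives $\int(z-\sqrt\tau\lambda)^{-2}\mathrm d\varrho_{\mathrm{sc}}=\gamma^2/\nu$. The average of an increasing function over the $\lambda_j^*$ is at most its semicircle integral. Hence
\begin{equation}\label{eq:apriori}
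\|R\|\le\frac{5\gamma}{\nu^2},\qquad H_2\le(1+n^{-\eta})\frac{\gamma^2}\nu,\qquad H_3=O\Big(\frac{\gamma^3}{\nu^3}\Big),\qquad H_4=O\Big(\frac{\gamma^4}{\nu^5}\Big).
\end{equation}

\paragraph{Step 2: the Stieltjes transform at time one.}
Between removals, It\^o's formula gives
\[
\mathrm dH_1=\Big[(H_1-\gamma)H_2+\frac{H_3}n\Big]\mathrm d\tau+\frac1n\tr(R^2\,\mathrm dA).
\]
The last term has quadratic variation $2n^{-2}H_4\,\mathrm d\tau$. By interlacing, each removal changes $H_1$ by at most $\|R\|/n$. Let $E=\nu(H_1-\gamma)/\gamma$. Then $E(0)=0$ and
\[
\mathrm dE=c(\tau)E\,\mathrm d\tau+\mathrm dZ,\qquad c=H_2-\gamma^2/\nu,
\]
where $Z$ is the sum of a continuous martingale, a drift and the jumps. Use Eq.~\eqref{eq:apriori} and $\mathrm d\nu=-\gamma^2\mathrm d\tau$. The martingale has total quadratic variation $O(\int\gamma^2n^{-2}\nu^{-3}\mathrm d\tau)=O((nw)^{-2})$. The drift has total variation $O(\int\gamma^2n^{-1}\nu^{-2}\mathrm d\tau)=O((nw)^{-1})$. The jumps total at most $\sum_i5/(n\nu(\tau_i))\prec w^2$. Since $(nw)^{-1}\le w^2$, we get $\sup_\tau|Z|\prec w^2$.

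By Eq.~\eqref{eq:apriori}, the positive part of $c$ satisfies $\int_0^1c_+\le n^{-\eta}\ln(1/w)\le1$. Variation of constants gives
\[
E(1)=Z(1)+\int_0^1c(\tau)\,e^{\int_\tau^1c}\,Z(\tau)\,\mathrm d\tau .
\]
Writing $|c|=2c_+-c$ shows that $\int_0^1|c|e^{\int_\tau^1c}\mathrm d\tau\le2e+1$. Therefore $E(1)\prec w^2$. At $\tau=1$ and $z=\gamma+1/\gamma$, this says
\begin{equation}\label{eq:stieltjes}
H_1/\gamma-1\prec w^2/(1-\gamma).
\end{equation}

Write $A=A(1)$ and $Q(z)=n^{-1}\ip\zeta{(z-A)^{-1}\zeta}$. Concentration of Gaussian quadratic forms gives $Q-H_1\prec\sqrt{H_2/n}$. So, with overwhelming probability,
\begin{equation}\label{eq:Q}
Q(\gamma+1/\gamma)\ge\gamma(1-\mathrm{err}),\qquad \mathrm{err}=n^{\eta/2}\Big(\frac{w^2}{1-\gamma}+\frac1{\sqrt{n(1-\gamma)}}\Big)\le2w\le1-\gamma .
\end{equation}
This holds simultaneously for all $\gamma\in[n^{-20},1-w_1]$. To see this, take a union bound over a grid of mesh $n^{-2}$ in $\ln\gamma$ and use the monotonicity of $Q$.

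\paragraph{Step 3: the top eigenvalue.}
For $i=1,2,3$, let $\gamma_i=1-iw_1$ and $z_i=\gamma_i+1/\gamma_i=2+(1+o(1))i^2w_1^2$. By Eq.~\eqref{eq:stieltjes}, $n^{-1}\tr(z_i-A)^{-1}=\gamma_i+o(w_1)$. Taking divided differences over the eigenvalues $\lambda_j$ of $A$,
\[
\frac1n\sum_j\frac1{(z_1-\lambda_j)(z_2-\lambda_j)}=\frac{1+o(1)}{3w_1},\qquad
\frac1n\sum_j\frac1{(z_2-\lambda_j)(z_3-\lambda_j)}=\frac{1+o(1)}{5w_1}.
\]
The ratio of these sums is at most $(z_3-\lambda_1)/(z_1-\lambda_1)$. Thus $(z_3-z_1)/(z_1-\lambda_1)\ge2/3-o(1)$, which gives
\begin{equation}\label{eq:top}
0<z_1-\lambda_1\le13w_1^2 .
\end{equation}

\paragraph{Step 4: duality.}
By Lagrangian duality for a quadratic function on a sphere, twice the maximum in the lemma equals $\inf_{z>\lambda_1}f(z)$, where $f(z)=z+\theta Q(z)$. First let $z\ge z_1$, and write $z=\gamma+1/\gamma$ with $\gamma\le1-w_1$. If $\gamma<n^{-20}$, then $f(z)\ge z\ge2\sqrt{1+\theta}$. Otherwise Eq.~\eqref{eq:Q} applies, and there are two cases.

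If $1-\gamma\ge\vartheta/20$, then
\[
f(z)\ge\frac1\gamma+\gamma\big(1+\theta(1-\mathrm{err})\big)\ge2\sqrt{1+\theta-\theta\,\mathrm{err}}\ge2\sqrt{1+\theta}\,(1-\vartheta\,\mathrm{err}),
\]
and $\vartheta\,\mathrm{err}\le20n^{\eta/2}(w^2+\sqrt{\vartheta/n})$.

If $1-\gamma<\vartheta/20$, then $\gamma(1-\mathrm{err})\ge1-\vartheta/10$. So $f(z)\ge2+\theta(1-\vartheta/10)\ge2\sqrt{1+\theta}$. For $\theta\le1$, the last inequality follows from $2\sqrt{1+\theta}\le2+\theta-\theta^2/8$. For $\theta\ge1$, it follows by comparing derivatives.

Finally, for $\lambda_1<z<z_1$, the monotonicity of $Q$ and Eq.~\eqref{eq:top} give $f(z)\ge f(z_1)-13w_1^2$. We conclude that, with overwhelming probability, the maximum is at least $\sqrt{1+\theta}\,(1-O(n^{2\eta})(w^2+\sqrt{\vartheta/n}))$. It is always at least $-\|X(1)\|/2$, which has a bounded second moment. The exceptional event is therefore negligible in expectation. Since $\eta$ was arbitrary, the lemma follows.
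\end{proof}

\section{Proof of Lemma~\ref{lem:read}}\label{app:read}

\begin{proof}
Condition on $S$. Each $\hat f$ is a unit vector determined by the past and orthogonal to all earlier ones. The values $\xi_f$ are therefore independent standard Gaussians, whatever $S$ is. This gives the laws of $b_k$ and $A_k$. The path and $\sigma$ are functions of these values and of the other randomness, so they are jointly independent of $S$. Given all readings, the unread component of $g$ is centered. Hence
\begin{equation}\label{eq:readsum}
\E\ip g{Sc}=\E\sum\nolimits_f\xi_f\ip{\hat f}{Sc}.
\end{equation}
There are at most $N^3$ probes in total.

\paragraph{Step 1: the probes are almost orthonormal.}
By Eq.~\eqref{eq:DQ} and the conditions on a schedule, every probe $f$ of step $k$ satisfies
\begin{equation}\label{eq:envelope}
\big(\E_\omega|f(p,\omega)|^4\big)^{1/4}=O\big(N^{10}\sqrt{pr_k}\,e^{-pr_k/4}\big).
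\end{equation}
For a pair $(y,r')$ with $r'>0$, put $\ell_k=(|y-m_k|^2+r_k+r')/2$. By Eq.~\eqref{eq:kernel}, $\E_\omega[\chi_k(x)\overline{\psi(y,r')}]=\exp(-p\ell_k+p\ip{y-m_k}x)$. Differentiating in $x$ and integrating in $p$ gives
\begin{equation}\label{eq:DQip}
\ip{\sD_k[x]}{\psi(y,r')}=\frac{\ip{y-m_k}x}{\ell_k},\qquad
\ip{\sQ_k[x,x']}{\psi(y,r')}=\frac{\ip{y-m_k}x\ip{y-m_k}{x'}}{\ell_k^2}.
\end{equation}
Call $(y,r')$ a \emph{descendant of $k$} if $|y-m_k|^2+r'=r_k$ and, when $k\ge1$, $y-m_k\perp\delta_{k-1}$. For a descendant, $\ell_k=r_k$, $\ell_{k-1}=r_{k-1}$ and $\ip{y-m_{k-1}}{\delta_{k-1}}=\Delta_{k-1}$. Since $V_k\perp\delta_{k-1}$, for $x,x'\in V_k$ we obtain
\begin{equation}\label{eq:desc}
\ip{\sd_k[x]}{\psi(y,r')}=\alpha_k\ip{y-m_k}x,\qquad
\ip{\sq_k[x,x']}{\psi(y,r')}=\beta_k\ip{y-m_k}x\ip{y-m_k}{x'}.
\end{equation}

We use the following observation, for $l\ge1$. Suppose that a function $f$ and a polynomial $\pi$ of degree at most two satisfy, for all small $x$,
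\begin{equation}\label{eq:star}
\ip f{\chi_l(x)}=\pi(m_l+x)\ \ (x\in V_l),\qquad
\ip f{\chi_{l-1}(x)}=\pi(m_{l-1}+x)\ \ (x\in V_l+\R\delta_{l-1}).
\end{equation}
Then $f$ is orthogonal to all probes of step $l$. Indeed, $\nabla^2\pi$ is constant and $\nabla\pi(m_l)=\nabla\pi(m_{l-1})+\nabla^2\pi\,\delta_{l-1}$.

All pairs $(y,r')$ occurring in Eq.~\eqref{eq:star} have $\ell_{l-1}=r_{l-1}$. By Eq.~\eqref{eq:DQip}, the observation applies to $f=\sD_{l-1}[\cdot]$ and $f=\sQ_{l-1}[\cdot,\cdot]$. In an inner product between two probes of step $l$, we may thus replace $\sd_l$ and $\sq_l$ in the second factor by $\sD_l$ and $\sQ_l$. Differentiating Eq.~\eqref{eq:desc} along $\chi_l$ then shows that the probes of step $l$ are exactly orthonormal. The same differentiation covers $l=0$.

Now let $k<l$, with the convention $r_{-1}=r_0$. Suppose first that $r_{k-1}\le\Gamma r_l$. Then the steps with indices from $\max\{k-1,0\}$ to $l-1$ are orthogonal to each other and to $V_l$. All pairs in Eq.~\eqref{eq:star} are therefore descendants of $k$. By Eq.~\eqref{eq:desc}, the probes of steps $k$ and $l$ are exactly orthogonal. If instead $r_{k-1}>\Gamma r_l$, then Eq.~\eqref{eq:envelope} bounds their inner product by $O(N^{20}\sqrt{r_l/r_k})$, which is negligible.

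The same two cases show that $\psi(0,r_0)$ and $\sD_0[\sigma]$ have negligible inner product with every probe of every step $l$. If $r_0\le\Gamma r_l$, the inner products vanish, by Eq.~\eqref{eq:DQip} and the observation. Otherwise we use Eq.~\eqref{eq:envelope} and $|\sigma|\le(T+1)\sqrt{r_0}$.

\paragraph{Step 2: the coefficients of the endpoint.}
Fix $k$, and let $k'\le T$ be the last index with $r_{k'}\ge r_k/\Gamma$. By the definition of $W_l$, the steps $\delta_l$ with $k\le l<k'$ are mutually orthogonal and lie in $V_k$. So $(m_{k'},r_{k'})$ is a descendant of $k$, and $m_{k'}-m_k\in V_k$. By Eq.~\eqref{eq:desc},
\[
\sum_{f\text{ of step }k}\xi_f\ip f{\psi(m_{k'},r_{k'})}=(F_k-F_{k-1})(m_{k'}).
\]
If $k'<T$, then
\begin{equation}\label{eq:tail}
r_{k'}\le2r_k/\Gamma\qquad\text{and}\qquad|m_l-m_{k'}|\le T\sqrt{2r_k/\Gamma}\quad\text{for all }l\ge k'.
\end{equation}
Replacing $k'$ by $T$ then changes both sides by a negligible amount in expectation. On the right, this holds because $\E|b_k|\le\sqrt{n/r_k}$ and $\E\|A_k\|=O(\sqrt n/r_k)$. On the left, it follows from Eq.~\eqref{eq:envelope} and
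\[
\big(\E_\omega|\psi(y,r)-\psi(y',r')|^2\big)^{1/2}\le\sqrt p\,|y-y'|+p|r-r'|.
\]

Next, $\|\psi(\sigma,r_T)-\psi(m_T,r_T)\|\le|\sigma-m_T|/\sqrt{r_T}\le N^{-3}$. By Step 1 and Cauchy--Schwarz, replacing $m_T$ by $\sigma$ changes the sum over all probes by $O(N^{3/2}N^{-3})$ in expectation. Summing over $k$, for both choices of $c$ we get
\begin{equation}\label{eq:ideal}
\E\sum\nolimits_f\xi_f\ip fc=\E F_{T-1}(m_T)+O(N^{-3/2}).
\end{equation}

\paragraph{Step 3: from integrals to samples.}
Let $\tilde f$ be $Sf$ after the erasure in Alg.~\ref{alg:ascent}. Condition on the values $\xi_f$ and on the other randomness, which leaves the law of $S$ unchanged. Then $\ip{\tilde f}{\tilde f'}$ and $\ip{\tilde f}{Sc}$ are Monte Carlo estimates of $\ip f{f'}$ and $\ip fc$. For a probe of step $k$, only frequencies with $pr_k<1/\Gamma$ or $pr_k>\Lambda$ are omitted. The biases are thus negligible, by Eq.~\eqref{eq:envelope}. There are $O(N)$ bands and $(\E_\omega|c|^4)^{1/4}=O(N)$, so the variances are at most $N^{C_1}/M$ for an absolute constant $C_1$. Also $\E|Sc|^2=O(N^3)$.

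By Chebyshev's inequality, all these estimates are accurate to $N^{-20}$, except with probability $N^{C_2}/M$ for an absolute constant $C_2$. When they are accurate, the Gram matrix of the vectors $\tilde f$ is within $O(N^{-17})$ of the identity in operator norm. Then $|\hat f-\tilde f|=O(N^{-17})$ for every $f$, and the sums in Eqs.~\eqref{eq:readsum} and~\eqref{eq:ideal} differ by $O(N^{-10})$ in expectation on this event. Both sums have second moments bounded by a power of $N$ that does not depend on $M$. By Cauchy--Schwarz, the complementary event contributes $O(N^{-10})$ once $C_0$ is large enough. Multiplying by $\sqrt n$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
(a) For $i\le k$, the matrix $A_0+\dots+A_i$ is a GOE matrix divided by $r_i$, and each summand is independent of the past. We may therefore realize
\[
X(\tau_i)=\frac{r_k}{\sqrt n}(A_0+\dots+A_i),\qquad \tau_i=\frac{r_k^2}{r_i^2},
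\]
as values of a matrix Brownian motion, in a filtration for which $\delta_i$ is measurable at time $\tau_i$ for $i<k$. Remove the steps that define $W_k$ at their times $\tau_i$, and remove $e_k$ at time $1$. The last removal adds $1/w\le nw^2$ to the sum in Eq.~\eqref{eq:removal}. With $\delta=\sqrt{\Delta_k}\,x$, we have
\[
\gain_k=\frac{n\Delta_k}{r_k}\max_{x\in W_k\cap e_k^\perp,\ |x|=1}\Big[\ip{b+\sqrt{\theta/n}\,\zeta}x+\tfrac12\ip x{X(1)x}\Big].
\]
Here $b$ is a multiple of $\nabla F_{k-1}(m_k)$, and $\sqrt{\alpha_k+\varsigma}\;\zeta$ is the projection of $b_k+t_k$. Lemma~\ref{lem:rmt} gives the claim.

(b) Let $\varepsilon_1=\ln(r_k/r_{k+1})\in[n^{-1/3}/2,n^{-1/3}]$ and $x=1-e^{-\varepsilon_1}$. Take $w=n^{-1/3}$. The sum in Eq.~\eqref{eq:removal} is at most
\[
\sum_{1\le i\le2\Lambda/\varepsilon_1}\frac1{1-e^{-2i\varepsilon_1}}=O(\Lambda/\varepsilon_1)\prec nw^2 .
\]
For $k\ge1$ we have $\Delta_k=xr_k$ and $\alpha_k=x^2/r_k$, so $\theta=x$. The leading factor in (a) is
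\[
nx\sqrt{1+x}=n\big(x+x^2/2+O(x^3)\big)=n\varepsilon_1\big(1+O(\varepsilon_1^2)\big).
\]
Hence $\E\,\gain_k\ge n\varepsilon_1(1-\Op(n^{-2/3}))$. For $k=0$ we have $\theta=0$, which loses a further $O(n\varepsilon_1^2)=O(n^{1/3})$. Summing over $k$ proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:aux}}\label{app:aux}

\begin{proof}
Band $j$ is read only at steps with $r_k\le\Lambda e^{1-j}$. Since $e^P=\Gamma^2$, such a step has $r_k\le e^{-(j-P)}/\Gamma$. Replies $1,\dots,j-P$ have therefore been delivered.

(a) The request $\hat u_j$ is fixed before any entry of $G_j$ is used. So we may write $G_j=\hat u_jg_j^\top+(I-\hat u_j\hat u_j^\top)G_j'$, where all $g_j$ and $G_j'$ are independent standard Gaussian arrays. The path of the auxiliary ascent depends only on its features, on the blocks $g_j$ and on its private Gaussians. Let $\tilde\phi_j=S_j\psi(m_k,0)$ be the unit vector used for reply $j$. Then $h_j=\ip{g_j}{\tilde\phi_j}$ and $\zeta_j=(I-\hat u_j\hat u_j^\top)G_j'\tilde\phi_j$ have the stated properties.

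(c) With overwhelming probability, all sampled $\omega$ satisfy $|\omega|\le N$, and $\|G_j\|\le NM$ for all $j$. At the index $k$ of reply $j$ we have $e^{j/2}|m_k-\sigma_{\mathrm a}|\le(T+1)\Gamma^{-1/2}$. Also $e^jr_T\le1/\Gamma$. Hence $\tilde\phi_j$, $\phi_j$ and $S_j\psi(\sigma_{\mathrm a},r_T)$ differ by negligible amounts, and so do their images under $G_j$.

(b) For each of the $J'\le J+3\Lambda$ bands, let $h_j'=\ip{g_j}{S_j\psi(\sigma_{\mathrm a},r_T)}$. Define
\[
U=\sum_j\Big(\sqrt{N_2}\,h_j'-\frac{N_2}2\Big),\qquad U^+=\frac12\sum_j(h_j')^2=U+\frac12\sum_j\big(h_j'-\sqrt{N_2}\big)^2,
\]
where the sums run over all $J'$ bands. For a fixed grid point in place of $\sigma_{\mathrm a}$, and given $S$, the $h_j'$ are independent centered Gaussians of variance at most one. Summing over the $e^{L_2}$ grid points gives $\E\exp((1-1/L_2)U^+)\le e^{L_2}L_2^{J'/2}$. So there is a number $L^+=L_2+O(J\ln N)$ such that
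\begin{equation}\label{eq:chi}
\Pr[U^+>L^++x]\le e^{-x/2}\qquad\text{for all }x\ge0.
\end{equation}

The auxiliary schedule has $T\prec N^{3/5}$ steps. Lemma~\ref{lem:read}, Eq.~\eqref{eq:telescope}, Lemma~\ref{lem:step}(b) and Eq.~\eqref{eq:L2} give
\[
\E U\ge\big(N_2-\Op(N_2^{1/3})\big)(J+\Lambda)-N_2J'/2\ge L^+-R_0
\]
for some positive $R_0\prec N_2^{1/3}J+N_2\prec N^{3/5}$. Since $U\le U^+$, Eq.~\eqref{eq:chi} gives $\E(U-L^+)_+\le2$. Thus $\E(L^+-U)_+\le R_0+2$. By Markov's inequality and Eq.~\eqref{eq:chi}, with probability at least $3/4-e^{-5}$,
\[
U\ge L^+-4(R_0+2)\qquad\text{and}\qquad\sum_j\big(h_j'-\sqrt{N_2}\big)^2=2(U^+-U)\le8R_0+36 .
\]
On this event, the at most $3\Lambda$ bands outside $\{1,\dots,J\}$ contribute $O(\Lambda N_2+\sqrt{\Lambda N_2(R_0+1)})\prec N^{3/5}$ to $U$. For $1\le j\le J$, the proof of (c) shows that $|h_j-h_j'|$ is negligible with overwhelming probability. The two inequalities in (b) therefore hold with probability at least $1/2$ for a suitable $R_2\prec N^{3/5}$. Let $\gH$ be the event that they hold.
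\end{proof}

\section{Proof of Lemma~\ref{lem:landing}}\label{app:landing}

\begin{proof}
Request $j$ of Alg.~\ref{alg:mac} depends only on replies $j-P,j-2P,\dots$ and on its own main ascent, so Lemma~\ref{lem:aux} applies. We use the representation in part (a) of that lemma and condition on $\gH$ throughout. This conditioning does not affect the features, readings or private Gaussians of the main ascents, nor the conditional laws of the $\zeta_j$.

Let $\gG$ be the event that the conclusion of Lemma~\ref{lem:aux}(c) holds and that, for every request $j$ with gap $e_k$,
\[
|\zeta_j|^2\le N+\Lambda\sqrt N\qquad\text{and}\qquad|\ip{\zeta_j}{(e_k,0)}|\le\Lambda|e_k| .
\]
It has overwhelming probability. In Steps 1--3 we work on $\gG$ and consider one main ascent. By Lemma~\ref{lem:aux}(b), $h_j\prec\sqrt{N_2}$, so
\begin{equation}\label{eq:Ynorm}
|Y_j|^2\le h_j^2+|\zeta_j|^2\le N\big(1+\Op(\varepsilon)\big).
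\end{equation}

\paragraph{Step 1: the gap stays small.}
Apply Eq.~\eqref{eq:tail} with $k=0$. Since $|m_{k'}|^2=r_0-r_{k'}$ and $k'\le T_1$, both $|m_{T_1}|^2/r_0$ and $|m_T|^2/r_0$ are negligibly close to one. By Eq.~\eqref{eq:digits},
\[
|z|\le(1+2/N)\big(|m_{T_1}|/B+a\sqrt N\big)+a\sqrt N\le\sqrt{v_*}\,\big(1+O(1/N)\big).
\]
Put $x_k=|e_k|^2/v_k$. Since $e_{T_1}=z$, we have $x_{T_1}\le1+O(1/N)$.

We show by induction that $x_k\le8$ for all $k$. If $x_k\le8$, then $N\kappa_kx_k\le16N\varepsilon\le N_2$. So the projection in Alg.~\ref{alg:mac} is inactive and $|u_j|^2=N\kappa_kx_k$. Since $\delta_k\perp e_k$,
\begin{equation}\label{eq:gap}
|e_{k+1}|^2=|e_k|^2-2\sqrt{\kappa_kv_k/N}\,\ip{e_k}{Y_j}+\big|\delta_k-\sqrt{\kappa_kv_k/N}\,Y_j\big|^2 .
\end{equation}
The definition of $v_k$ gives
\begin{equation}\label{eq:dv}
\kappa_kv_k=v_k-v_{k+1}=\Delta_k(2s_k+1-\Delta_k)\ge\Delta_k .
\end{equation}
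By Eqs.~\eqref{eq:Ynorm} and~\eqref{eq:dv}, the last term of Eq.~\eqref{eq:gap} is at most $5\kappa_kv_k$. Put $\bar h_j=h_j/\sqrt{N_2}$. The middle term equals $-2\kappa_k\bar h_j|e_k|^2$, up to an error of at most $2\Lambda v_k\sqrt{8\kappa_k/N}\le\kappa_kv_k$. Dividing by $v_{k+1}=(1-\kappa_k)v_k$ yields
\begin{equation}\label{eq:xrec}
x_{k+1}-x_k\le\frac{\kappa_k}{1-\kappa_k}\big(6-x_k+2x_k(1-\bar h_j)\big).
\end{equation}
Hence $\max\{x_k,7\}$ increases by at most $17\kappa_k|1-\bar h_j|$ in this step. By Cauchy--Schwarz and Lemma~\ref{lem:aux}(b), these increases total at most $34\varepsilon\sqrt{JR_2/N_2}\prec N^{-1/5}$. This completes the induction. Eq.~\eqref{eq:xrec} also gives $x_{k+1}\le x_k+\Op(\varepsilon)$.

\paragraph{Step 2: the decoder finds the endpoint.}
If $|y-z|_\infty<a/N$, the floor in Eq.~\eqref{eq:ins} equals $\mathrm{top}$, and so $\mathrm{Ins}(y)=m_{T_1}+y-z$. By Lemma~\ref{lem:aux}(c), the decoder's vector is negligibly far from $y_T=z+(m_T-m_{T_1})-e_T$. The landing steps are mutually orthogonal, because $r_{T_1}/r_T\le\Gamma^2$. Thus $|m_T-m_{T_1}|\le\sqrt{s_*}=N^4$. Also $|e_T|\le\sqrt{8v_T}\le3N^{-4}$, while $a/N\ge N^5$. The decoded point therefore satisfies
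\[
|\sigma-m_T|\le4N^{-4}\le N^{-3}\sqrt{r_T}.
\]

\paragraph{Step 3: a potential function.}
Let $\Pi_k=Nx_k/2$. Then
\[
\Pi_{k+1}-\Pi_k=\frac N{2v_k}\big(|e_{k+1}|^2-|e_k|^2\big)+\frac{N\kappa_kx_{k+1}}2 .
\]
By Step 1, the last term is at most $|u_j|^2/2+\Op(N\varepsilon^2)$. Expanding Eq.~\eqref{eq:gap}, the first term equals
\[
-\ip{u_j}{Y_j}-\sqrt N\ip{t_k}{\delta_k}+\frac{\kappa_k|Y_j|^2}2+\frac{N\Delta_k}{2v_k}.
\]
By Eq.~\eqref{eq:dv}, $\kappa_k+\Delta_k/v_k\le\Delta_k(2s_k+2)/v_k=2\Delta_k/s_k$. Together with Eq.~\eqref{eq:Ynorm}, this gives
\begin{equation}\label{eq:potential}
-\sqrt N\ip{t_k}{\delta_k}\ge\Pi_{k+1}-\Pi_k+\ip{u_j}{Y_j}-\frac{|u_j|^2}2-\frac{N\Delta_k}{s_k}-\Op(N\varepsilon^2).
\end{equation}
The padding was chosen so that
\begin{equation}\label{eq:pad}
\ip{u_j}{Y_j}-\frac{|u_j|^2}2+\rho_jY_j^0-\frac{\rho_j^2}2=\sqrt{N_2}\,h_j-\frac{N_2}2 .
\end{equation}
Sum Eq.~\eqref{eq:potential} over the landing steps and substitute it in Eq.~\eqref{eq:telescope}. We have $\Pi_T\ge0$, $\Pi_{T_1}\le N/2+O(1)$ and $T_2N\varepsilon^2\prec N^{3/5}$. With $j$ running over the requests of this ascent, Eq.~\eqref{eq:pad} gives
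\begin{multline}\label{eq:pathwise}
\sqrt N\,F_{T-1}(m_T)+\sum_j\Big(\rho_jY_j^0-\frac{\rho_j^2}2\Big)\\
\ge\sum_{k<T_1}\gain_k+\sum_{T_1\le k<T}\Big(\gain_k-\frac{N\Delta_k}{s_k}\Big)-\frac N2+\sum_j\Big(\sqrt{N_2}\,h_j-\frac{N_2}2\Big)-\Op(N^{3/5}).
\end{multline}

\paragraph{Step 4: the expected gains.}
Lemma~\ref{lem:step}(b), applied to the first $T_1$ steps, gives
\begin{equation}\label{eq:flat}
\sum_{k<T_1}\E\,\gain_k\ge N\ln\frac{r_0}{1+s_*}-\Op\big(N^{1/3}\ln r_0\big).
\end{equation}
At a landing step, $u_j$ is a multiple of $e_k$. So the projection of $Y_j$ on $W_k\cap e_k^\perp$ is a fresh standard Gaussian, whether or not $\gG$ holds. The sum in Eq.~\eqref{eq:removal} has $\Op(N^{2/5})$ terms, each at most $1/w$. Lemma~\ref{lem:step}(a) therefore applies with $w=N^{-1/5}$, $\varsigma=\kappa_k/v_k$ and $\theta=O(N^{16})$. It gives
\[
\E\,\gain_k\ge N\sqrt{\frac{\Delta_k^2}{r_k^2}+\frac{\kappa_k\Delta_k}{v_k}}\;\big(1-\Op(N^{-2/5})\big).
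\]
By Eq.~\eqref{eq:dv} and $\Delta_k\le\varepsilon s_k$, the expression under the root is at least
\[
(1-\varepsilon)\,\Delta_k^2\,\frac{s_k^2+2s_k+1}{s_k^2r_k^2}=(1-\varepsilon)\frac{\Delta_k^2}{s_k^2}.
\]
Since $\sum_k\Delta_k/s_k\le16\ln N$, we conclude that
\begin{equation}\label{eq:land}
\sum_{T_1\le k<T}\Big(\E\,\gain_k-\frac{N\Delta_k}{s_k}\Big)\ge-\Op(N^{3/5}).
\end{equation}

\paragraph{Step 5: the surplus.}
For the analysis, redefine $\sigma=m_T$ outside $\gG$. Then $\sigma$ meets the conditions of Lemma~\ref{lem:read}, and it is independent of the features $S$ of its ascent. All gains, replies, inner products and squared norms that we average have polynomially bounded second moments. Inserting or removing $\mathbf 1_\gG$ therefore changes their expectations by negligible amounts.

Let $\ell=(|\sigma|^2+r_0+r_T)/2$. Eqs.~\eqref{eq:kernel} and~\eqref{eq:DQip} and Frullani's integral give
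\[
\|\bar\psi(\sigma)\|^2=\ln\frac{\ell^2}{r_0r_T}-\frac{2|\sigma|^2}\ell+\frac{|\sigma|^2}{r_0}.
\]
Both $|\sigma|^2/r_0$ and $\ell/r_0$ are negligibly close to one, and $r_T\ge1$. Sampling is unbiased on the bands that it keeps. Hence
\begin{equation}\label{eq:norm}
\E\big|\sqrt N\,S\bar\psi(\sigma)\big|^2\le N(\ln r_0-1)+o(1).
\end{equation}

The block $\tilde\rho_j\phi_j$ of the codeword contributes $\tilde\rho_j(G_j\phi_j)_{N+1}-\tilde\rho_j^2/2$ to the surplus. On $\gG$, these contributions differ from $\rho_jY_j^0-\rho_j^2/2$ by a total of $O(J/\sqrt N)=o(1)$.

Now combine Lemma~\ref{lem:read} with Eqs.~\eqref{eq:pathwise}--\eqref{eq:norm}. For each main ascent, the deterministic terms add up to
\[
N\ln\frac{r_0}{1+s_*}-\frac N2-\frac N2(\ln r_0-1)=\frac N2\ln\frac{r_0}{(1+s_*)^2}=N\ln B-o(1).
\]
Sum over the $P$ main ascents. Every request occurs exactly once, so Lemma~\ref{lem:aux}(b) gives
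\[
\E\big[\Xi(\mathbf c)\mathbf 1_\gG\mid\gH\big]\ge PN\ln B+L_2-L-\Op\big(PN^{1/3}\ln r_0+N^{3/5}\big).
\]
Finally, $PN\ln B+L_2\ge L-2J\ln N-o(1)$ and $P\ln r_0\prec L/N$. This proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:code} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
There are $P+1$ ascents, each with at most $N$ steps, $N^3$ probes and $O(NM)$ feature coordinates. This gives the bounds on dimension and time.

By Lemma~\ref{lem:landing}, $\E[\Xi\mathbf 1_\gG\mid\gH]\ge-R$ for a positive deterministic $R\prec L^{9/19}$. By Eq.~\eqref{eq:upper} and $\Pr[\gH]\ge1/2$, the positive part of $\Xi$ has conditional expectation at most $2$. The negative part of $\Xi\mathbf 1_\gG$ thus has conditional expectation at most $R+2$. Markov's inequality gives
\[
\Pr[\Xi\ge-4(R+2)]\ge\tfrac12\big(\tfrac34-o(1)\big)\ge\tfrac13 .
\]
For large $L$ we have $4(R+2)\le L^{9/19+\eta}$, and Eq.~\eqref{eq:amgm} completes the proof.
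\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\mu/|\mu|$, or any unit vector if $\mu=0$. Positive integers $i$ are sent with a prefix-free code of length $O(1+\ln i)$. The scheme has three stages.

\paragraph{Stage 1: the magnitude.}
The encoder privately draws $Z\sim\gN(|\mu|,1)$ and sends $I=\lfloor Z^2/2\rfloor+1$. Then $\E I\le K+3/2$. Let $f_I$ be the conditional density of $Z$ given $I$. It is supported on $\sqrt{2I-2}\le|z|<\sqrt{2I}$. Put $s=|\mu|+\sqrt{2I}$. The support consists of intervals of length at least $1/\sqrt{2I}\ge1/s$, and $\ln f_I$ is $s$-Lipschitz on each of them. Since $f_I$ integrates to one, $f_I\le es$.

\paragraph{Stage 2: a correlated Gaussian vector.}
Let $L$ be the smallest integer that is large enough for Theorem~\ref{thm:code} and satisfies $L-L^{9/19+\eta}\ge I$. Then $L\le I+O_\eta(I^{9/19+\eta})$. In one \emph{trial}, the parties share a fresh codebook of rate $L$ and an independent standard Gaussian matrix $\mathbf G$ with $d$ rows. The encoder runs Alg.~\ref{alg:mac} with source $\mathbf g=\mathbf G^\top u$. The trial succeeds if $\mathbf c\ne0$ and $t=\ip{\mathbf g}{\mathbf c}/|\mathbf c|\ge\sqrt{2I}$. This has probability at least $1/3$.

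The encoder sends the index of the first successful trial and its message, the latter in a fixed-length field of $L+O(1)$ nats. The decoder computes $X=\mathbf G\mathbf c/|\mathbf c|$, which satisfies $\ip uX=t$. Since $t\le|\mathbf g|$ and trials succeed with probability at least $1/3$, we have $\E[t^2\mid I]\le\mathrm{poly}(L)$.

\paragraph{Stage 3: an exact correction.}
The parties share $X'\sim\gN(0,I_d)$ and independent uniform angles $\varphi_1,\varphi_2,\dots$. Let $t'=\ip u{X'}$ and $\varrho=\sqrt{t^2+(t')^2}\ge\sqrt{2I}$. Given $t$ and $t'$, the numbers $z_i=t\cos\varphi_i+t'\sin\varphi_i$ are independent. Their density on $(-\varrho,\varrho)$ is
\[
q(z)=\frac1{\pi\sqrt{\varrho^2-z^2}}\ge\frac1{\pi\varrho}.
\]
So $f_I\le e\pi s\varrho\,q$. The encoder accepts $z_i$ with probability $f_I(z_i)/(e\pi s\varrho\,q(z_i))$ and sends the first accepted index $i^*$. Given $(I,t,t')$, this index has mean $e\pi s\varrho$, and $z_{i^*}$ has density $f_I$. The decoder outputs
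\[
\hat X=X\cos\varphi_{i^*}+X'\sin\varphi_{i^*}.
\]

\paragraph{Exactness.}
We have $\ip u{\hat X}=z_{i^*}$, whose law after averaging over $I$ is $\gN(|\mu|,1)$. The encoder's choices depend on the matrices $\mathbf G$ and on $X'$ only through $\mathbf G^\top u$ and $\ip u{X'}$. Given everything the encoder has used, the projections of $X$ and $X'$ on $u^\perp$ are therefore independent standard Gaussians. The projection of $\hat X$ on $u^\perp$ is then also standard Gaussian, and it is independent of $z_{i^*}$. Hence $\hat X\sim\gN(\mu,I_d)$.

\paragraph{Length and time.}
By Jensen's inequality, the three integers cost $O_\eta(\ln(2+K))$ nats in expectation. The remaining field costs
\[
\E L+O(1)\le K+O_\eta\big((1+K)^{9/19+\eta}\big).
\]
Given $I$, the expected number of trials is at most three, each taking expected time $d\cdot\mathrm{poly}(L)$, and $\E[i^*\mid I]\le s\cdot\mathrm{poly}(L)$. Every fixed moment of $I$ is polynomial in $1+K$. The expected running time is therefore $d\cdot\mathrm{poly}(1+K)$.
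\end{proof}

\end{document}
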